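# Catching Up Without Switching: *One prior for all sample sizes, and a Bayesian solution of the AIC-BIC dilemma*

Claude

*Autonomous unpublished manuscript*

## Abstract

Van Erven, Grünwald and de Rooij traced the slow convergence of Bayesian model averaging to the catch-up phenomenon. They repaired it, for cumulative risk, by giving up exchangeability. We show that exchangeability can be kept, and that the repair can be made at each individual sample size. Take any class of i.i.d. distributions whose likelihood ratios satisfy a moment condition, and any countable list of estimators. We construct one proper prior, independent of the sample size, whose ordinary predictive distribution matches the instantaneous Kullback-Leibler risk of every estimator on the list at every distribution in the class. The leading constant is one, and the remainder is essentially $(\log\log n)/n$. No compactness or entropy condition is needed.

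Given countably many regular parametric models, the prior can be placed on their union so that two further properties hold. Bayes factor model selection is strongly consistent at every parameter value, and the worst-case risk on each model is $O((\log\log n)/n)$. Even for a normal mean, no consistent prior improves on this order.

## 1 Introduction

We consider prediction and model selection from i.i.d. data. With conventional priors, Bayes factors find the true model if there is one, but their predictions can converge more slowly than those of AIC or cross-validation, by a factor of order $\log n$. Van Erven et al. [2012] explained this by the *catch-up phenomenon*: the posterior ranks models by past performance, and so stays with a simple model long after a complex one has begun to predict better. Their *switch distribution* allows the model to change along the sample. It is consistent and has optimal cumulative risk, but it depends on the order of the observations and is not a mixture of i.i.d. distributions.

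This leaves open whether catching up is a defect of Bayesian inference or only of the usual priors. Murray [2012] raised the point in the discussion of their paper. Complete class theorems do not settle it, because they supply a different prior for each sample size, and the phenomenon is a conflict between sample sizes.

We show that the defect lies in the priors. Write $r(p^*,q,n)$ for the Kullback-Leibler (KL) risk of an estimator $q$ on the $n$-th outcome when the data have density $p^*$. Let $\omega_n\to\infty$ arbitrarily slowly. Our first main result, Theorem 2, implies that for any $q$ there is a prior $\Pi$ whose predictive distribution $p_\Pi$ satisfies

$$
n\,r(p^*,p_\Pi,n)\le(1+o(1))\max_{j\le n}\,j\,r(p^*,q,j)+\omega_n\log\log n. \tag{1}
$$

The bound holds for all large $n$, uniformly over a class that may be as large as all densities between two positive constants. One prior serves countably many estimators. Since the comparison is made at each $p^*$ separately, $p_\Pi$ inherits their oracle inequalities and their nonparametric efficiency, with the same leading constants.

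### 1.1 Main Application: the AIC-BIC Dilemma for Instantaneous Risk

The AIC-BIC dilemma asks for a method that predicts as well as AIC and identifies the true model like BIC. Yang [2005] showed that a consistent method must miss the parametric minimax rate $1/n$ by an unbounded factor. One may still ask for three things together:

1. in nonparametric problems, the risk of the best competing method, with constant one;
2. strong consistency when one of the models is true;
3. a parametric worst-case risk that is as small as consistency allows.

Our second main result, Theorem 5, shows that Bayes' rule with one fixed prior achieves all three, for infinitely many models. The factor in the third property is $\log\log n$, and Proposition 6 shows that no consistent prior avoids it.

### 1.2 Main Idea: a Prior that Cannot Gain by Switching

Start with a discrete prior. Consider the strategy that follows one of its atoms for a while and then switches towards a competing estimator. This strategy is not exchangeable, but a covering argument imitates its likelihood by a mixture of i.i.d. densities. We add those densities to the prior as a new generation of atoms, and repeat. The resulting prior already contains whatever switching could offer.

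We then *damp* the prior, by inflating all code lengths by a slowly vanishing proportion. After damping, a draw from the posterior cannot fit the data much better than the truth does. This property takes the place of an entropy condition.

It remains to pass from cumulative to instantaneous risk. A cumulative bound with logarithmic slack says little about a single risk of size $n^{-\gamma}$. Here exchangeability helps. Suppose each atom moves slightly towards the competitor during the last $\epsilon n$ outcomes. The posterior is symmetric, so each of those outcomes may be regarded as the last one. The gain from the move is therefore proportional to $\epsilon n$ times the excess risk *at time $n$*. Since the gain is small, so is the excess risk.

### 1.3 Overview

Section 2 defines the prior. Section 3 gives the risk bound and its consequences. Section 4 treats consistency, the parametric rate, and prediction after selecting one model. Section 5 discusses earlier work and open questions. All proofs are in the Appendix.

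## 2 The Damped Prior

### 2.1 Preliminaries

Outcomes lie in a Borel subset $\mathcal X$ of a Euclidean space, densities are relative to a fixed $\sigma$-finite measure, and logarithms are natural. A density $p$ is extended to $x^n=x_1,\dots,x_n$ by independence.

An *estimator* $q$ measurably assigns a density $q(\cdot\mid x^{n-1})$ to each past. We write $q(x^n)=\prod_{t\le n}q(x_t\mid x^{t-1})$. Under $p^*$ its instantaneous and cumulative risks are

$$
r(p^*,q,n)=E\,D\big(p^*\,\|\,q(\cdot\mid X^{n-1})\big),\qquad R(p^*,q,n)=\sum_{j\le n}r(p^*,q,j),
$$

where $D$ is the KL divergence. We also put

$$
r_\epsilon(p^*,q,n)=\max_{(1-\epsilon)n\le j\le n}r(p^*,q,j).
$$

The squared Hellinger distance $h^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$ is at most $\min\{2,D(p\|p')\}$.

Let $\mathcal M_1\subseteq\mathcal M_2\subseteq\cdots$ be nonempty sets of densities, called *models*. The truth lies in a class $\mathcal M^*$ that contains $\mathcal M=\bigcup_k\mathcal M_k$ as an $h$-dense subset. If no models are of interest, take $\mathcal M_k=\mathcal M^*$ for all $k$. For a prior $\Pi$ on $\mathcal M$, the estimator $p_\Pi$ predicts with the posterior mean density.

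**Condition 1.** The densities in $\mathcal M^*$ are positive, and there is a $K<\infty$ such that

$$
\int p\,\Big(\frac{p}{p'}-\frac{p'}{p}\Big)^2\le K\,h^2(p,p')\qquad\text{for all }p,p'\in\mathcal M^*.
$$

**Example 1.** The condition holds if the ratios $p/p'$ are uniformly bounded. It also holds for Gaussian regression with a fixed design distribution, known variance and uniformly bounded regression functions. Indeed, at a design point where the standardized means differ by $z$, the two integrals are $e^{3z^2}+e^{z^2}-2$ and $2(1-e^{-z^2/8})$.

### 2.2 Switching Rules

Fix a countable list of estimators. A *semimeasure* is a nonnegative measurable function $Q$ on finite sequences with $Q(x^0)\le1$ and $\int Q(x^n)\,dx_n\le Q(x^{n-1})$.

**Definition 1 (Switching Rules).** A *rule* $\sigma$ consists of an estimator $q$ from the list, a rational $d\in(0,1)$, and a type. Given an integer $i\ge1$, let $j=\lfloor d2^i\rfloor$ and $\tilde q=q(\cdot\mid x^j)$. For a density $p$, the semimeasure $p^{\sigma,i}$ predicts the first $j$ outcomes with $p$, and every later outcome with

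- $p$, if the type is *null*;
- $\sqrt{p\tilde q}\,\exp(h^2(p,\tilde q)/2)$, if the type is *geometric*;
- $(1-B^{-3})p+B^{-3}\tilde q$, if the type is *arithmetic*, with integer parameter $B\ge4$.

The geometric prediction has integral $(1-h^2/2)e^{h^2/2}\le1$. The density $\tilde q$ is a frozen strategy in the sense of Van Erven et al. There are countably many rules, and we identify them with the positive integers.

The following lemma turns semimeasures into i.i.d. mixtures.

**Lemma 1 (Covering).** *Let $Q$ be a semimeasure, $\mathcal C$ a set of positive densities, $N\in\mathbb N$ and $J\ge1$. There is a list of fewer than $J$ members of $\mathcal C$, possibly with repetitions, such that the sum $S(x^n)$ of their likelihoods satisfies*

$$
E_{X^n\sim p}\sqrt{\frac{J\,Q(X^n)}{S(X^n)+p(X^n)}}\le2\qquad\text{for all }p\in\mathcal C,\ 1\le n\le N. \tag{2}
$$

### 2.3 Definition

The construction has two tuning sequences: increasing reals $A_k\ge k$, and nondecreasing integers $b_i\to\infty$ with $4\le b_i\le4+\log i$.

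Let $\varphi$ be the continuous function on $[0,\infty)$ with $\varphi(0)=0$, slope $1/b_1$ on $[0,4]$, and slope $1/b_i$ on $[4^{i-1},4^i]$ for $i\ge2$. It is concave and increasing, its slope is at most $1/4$, and $\varphi(y)=o(y)$.

Atoms created for sample sizes up to $2^i$ are taken from

$$
\mathcal C_i=\{p\in\mathcal M:\text{ for every }k,\text{ either }p\in\mathcal M_k\text{ or }h(p,\mathcal M_k)\ge2^{-i-k-1}\}.
$$

Put $\mathcal C_{i,k}=\mathcal C_i\cap\mathcal M_k$ for $k<b_i$, and $\mathcal C_{i,b_i}=\mathcal C_i$.

**Definition 2 (Damped Prior).** An *atom* $\alpha$ carries a density $p_\alpha\in\mathcal M$, a code length $L_\alpha$ and a surcharge $a_\alpha$. Different atoms may carry the same density. Atoms come in generations $\mathcal G_1,\mathcal G_2,\dots$

First put one seed atom in $\mathcal G_1$, with a density in $\mathcal M_1$, $L=2$ and $a=0$. Then proceed for $g=0,1,2,\dots$ as follows. For every $i$ and every rule $\sigma$, with estimator $q$, set

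$$
Q_0^{\sigma,i}=q,\qquad Q_g^{\sigma,i}=e^g\sum_{\alpha\in\mathcal G_g}e^{-L_\alpha}p_\alpha^{\sigma,i}\quad(g\ge1).
$$

For all integers $1\le k\le b_i$ and $l\ge0$, apply Lemma 1 to $Q_g^{\sigma,i}$ and $\mathcal C_{i,k}$, with $N=2^i$ and $J=e^l$. Each entry of the resulting list becomes an atom of $\mathcal G_{g+1}$, with

$$
L_\alpha=g+1+l+2\log(l+2)+k+\sigma+2\log(i+1),\qquad a_\alpha=A_k\log(i+1).
$$

Finally, define $y_\alpha$ by

$$
y_\alpha-\varphi(y_\alpha)=L_\alpha+a_\alpha. \tag{3}
$$

The *damped prior* $\Pi$ gives atom $\alpha$ mass proportional to $e^{-y_\alpha}$.

Summing over $l,k,\sigma,i$ shows that the lists contribute less than $e^{-g-1}/2$ to $\sum_{\mathcal G_{g+1}}e^{-L_\alpha}$. Hence $\sum_{\mathcal G_g}e^{-L_\alpha}\le e^{-g}$ for every $g\ge1$, seed included. So each $Q_g^{\sigma,i}$ is a semimeasure, and

$$
\sum_\alpha e^{-y_\alpha}\le\sum_\alpha e^{-L_\alpha}\le1. \tag{4}
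$$

The switching rules serve only to choose the atoms. Inference uses Bayes' rule with the untempered i.i.d. likelihood.

## 3 An Instantaneous Risk Bound

**Theorem 2 (One Prior for All Sample Sizes).** *Assume Condition 1. Fix a countable list of estimators and a positive sequence $\omega_n\to\infty$. For any choice of $(A_k)$, if $(b_i)$ grows slowly enough, the damped prior has the following property. For every $q$ on the list and every $\epsilon\in(0,1)$ there is an $n_0$ such that, for all $n\ge n_0$ and all $p^*\in\mathcal M^*$,*

$$
r(p^*,p_\Pi,n)\le(1+\epsilon)\,r_\epsilon(p^*,q,n)+\frac{\omega_n}{n}\log\Big(\log n+\min\{R(p^*,q,n),\,n\}\Big). \tag{5}
$$

The cumulative risk enters only through its logarithm, so it can be absorbed.

**Corollary 3.** *Under the same assumptions there is a prior on $\mathcal M$ for which (1) holds for every $q$ on the list and all large $n$, uniformly in $p^*\in\mathcal M^*$.*

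The threshold $n_0$ depends on $q$. By putting suitable aggregates on the list, we obtain a bound that is uniform over infinitely many competitors.

**Corollary 4 (Arbitrarily Many Models).** *Assume Condition 1. Let $p_1,p_2,\dots$ be any estimators, $\pi$ a probability mass function on their indices, and $\omega_n\to\infty$. There is a prior on $\mathcal M$ such that, for every $\epsilon\in(0,1)$, there are $C_\epsilon$ and $n_0$ with*

$$
r(p^*,p_\Pi,n)\le\inf_k\Big\{(1+\epsilon)\,r_\epsilon(p^*,p_k,n)+\frac{C_\epsilon}{n}\log\frac1{\pi(k)}\Big\}+\frac{\omega_n\log n}{n}
$$

*for all $n\ge n_0$ and $p^*\in\mathcal M^*$.*

### 3.1 Remarks

1. Take $\omega_n=O(\log n)$. Suppose that on some $\mathcal P\subseteq\mathcal M^*$ an estimator on the list has risk at most $(c+o(1))n^{-\gamma}$, with $0<\gamma<1$. Then $p_\Pi$ has the same property, with the same $c$. This holds for all sets $\mathcal P$ at once, including singletons.

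2. The list may contain AIC, cross-validation and the switch distribution. It may contain every estimator that has a finite description in some fixed language. The class $\mathcal M^*$ need not admit a uniformly consistent estimator.

3. Corollary 4 does not restrict the number of models that are relevant at sample size $n$. In particular it covers variable selection among exponentially many subsets, provided that the class satisfies Condition 1.

4. The posterior also concentrates. By (14) below, its expected squared Hellinger distance from $p^*$ is at most $4r_\epsilon(p^*,q,n)$ plus the remainder in (5).

## 4 Consistency

For $p\in\mathcal M$, let $k(p)$ be the least $k$ with $p\in\mathcal M_k$. Any prior on $\mathcal M$ is hierarchical: first draw the index $k(p)$, then draw $p$ given the index. Bayes factor model selection reports the index with the largest posterior probability.

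We require the classical likelihood ratio bound of regular parametric theory.

**Condition 2.** Each $\mathcal M_k$ is $h$-closed in $\mathcal M$. For each $k$ there is a $c_k>0$ such that, for all $p^*\in\mathcal M_k$, all $n$ and all countable $\mathcal D\subseteq\mathcal M_k$, the variable

$$
V_n=\sup_{p\in\mathcal D}\Big(\log\frac{p(X^n)}{p^*(X^n)}+c_k\,n\,h^2(p^*,p)\Big)_+
$$

satisfies $E\,e^{c_kV_n}\le1/c_k$.

**Example 2.** Let $\mathcal M_k$ be a minimal exponential family with bounded sufficient statistics, or a linear Gaussian regression model with bounded, linearly independent basis functions. Let the parameter set be compact and convex. In both cases $D(p_{\theta^*}\|p_\theta)\ge c\|\theta-\theta^*\|^2$ for some $c>0$, and the log-likelihood ratio is at most

$$
\|\theta-\theta^*\|\,\|S_n\|-nD(p_{\theta^*}\|p_\theta),
$$

where $S_n$ is a sum of $n$ centred, uniformly sub-Gaussian i.i.d. vectors. Thus $V_n\le\|S_n\|^2/(2cn)$ when $c_k\le1/2$, and the condition holds for small $c_k$.

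A non-nested list of models can be replaced by its successive unions, which does not change $k(p)$. Condition 2 then holds if the models are closed and any finitely many of them lie in a common family of this kind.

**Theorem 5 (Consistency and Parametric Risk).** *Assume Conditions 1 and 2. The prior in Theorem 2, or in either corollary, can be chosen so that in addition:*

*(a) for every $p^*\in\mathcal M$, with $p^*$-probability one,*

$$
\Pi\big(k(p)\ne k(p^*)\mid X^n\big)=O\big((\log n)^{-2}\big);
$$

*(b) for every $k$,*

$$
\sup_{p^*\in\mathcal M_k}r(p^*,p_\Pi,n)=O\Big(\frac{\log\log n}{n}\Big).
$$

Part (a) has no exceptional set of parameters, although the prior is discrete and $p^*$ is usually not one of its atoms. Part (b) cannot be improved.

**Proposition 6.** *Let $\mathcal M_1=\{\mathcal N(0,1)\}$ and $\mathcal M_2=\{\mathcal N(\mu,1):|\mu|\le1\}$. Every prior on $\mathcal M_2$ with $\Pi(\mathcal M_1)>0$, and hence every consistent prior, satisfies*

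$$
\limsup_{n\to\infty}\ \frac{n}{\log\log n}\,\sup_{p^*\in\mathcal M_2}r(p^*,p_\Pi,n)>0.
$$

**Prediction with a Single Model.** The guarantees survive if one model must be selected before predicting. Let $\delta(x^n)$ be the least $k$ such that $\Pi(\mathcal M_k\mid x^n)\ge1-1/\log(n+8)$. Let $p_\delta$ predict with the posterior mean conditional on $\mathcal M_{\delta(x^n)}$.

**Proposition 7.** *For the prior of Theorem 5 and every $p^*\in\mathcal M$, almost surely $\delta(X^n)=k(p^*)$ for all large $n$. Moreover, (5) and Theorem 5(b) hold with $p_\delta$ in place of $p_\Pi$.*

## 5 Discussion

### 5.1 The AIC-BIC Dilemma

Van Erven et al. [2012] combine consistency with optimal *cumulative* risk, for polynomially many models. For instantaneous risk they average their predictions over time and lose a constant factor. They leave selection-based prediction and exponentially many models as open directions. Theorem 2, Corollary 4 and Proposition 7 address these three points, by a different method. On the other hand, their method is computationally efficient, and their risk bounds do not need Condition 1.

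#### 5.1.1 Earlier Approaches

The closest predecessor of Theorem 5 is the work of Van der Pas and Grünwald [2018]. They obtain the rate $(\log\log n)/n$ for the switch criterion with two nested exponential families. The role of the iterated logarithm in strong consistency goes back to Hannan and Quinn [1979].

Several non-Bayesian criteria are consistent in parametric problems and pointwise efficient in nonparametric ones. See Ing [2007] and Ding et al. [2018] for autoregression, and Liu and Yang [2011] for regression. These results are tied to particular model families. Theorem 2 treats the competing estimators as black boxes.

### 5.2 Complete Classes and Nonparametric Bayes

At a fixed sample size, Bayes rules and their limits form an essentially complete class under suitable conditions [Wald, 1950]. Komaki [2011] proves this for KL prediction in multinomial models. For arbitrary processes on a finite alphabet, Ryabko [2018] shows that one discrete prior matches the cumulative risk of any predictor to within $8\log n+O(\log\log n)$. That is the closest predecessor of Theorem 2, and it also uses a greedy covering. It does not control the risk at a given sample size.

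Ghosal et al. [2008] study adaptation by Bayesian model averaging, using priors that may depend on the sample size. Gao and Zhou [2016] construct a fixed prior that contracts at the minimax rate over Sobolev balls without a logarithmic factor. These are rates up to constants on smoothness classes, whereas (5) is a comparison at each density with constant one.

Several ingredients of the proof have earlier sources:

- Inflating code lengths to prevent overfitting is due to Barron and Cover [1991].
- Lemma 1 is related to greedy approximation of the reverse information projection [Li, 1999].
- Using a covering to replace many light atoms by a few heavy ones parallels an argument of Vereshchagin and Vitányi [2004].
- The leave-one-out identity in Appendix A.4 is the one behind conditional predictive ordinates [Gelfand and Dey, 1994].
- The aggregates in Corollary 4 are progressive mixtures [Yang, 2000].

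### 5.3 Future Work

**Computation.** Our results are existence theorems. We give no efficient algorithm, and $n_0$ may be very large. It is not known whether a tractable prior has the same properties.

**Weaker Conditions.** We do not know whether Condition 1 can be dropped from Theorem 2. The passage to instantaneous risk uses exchangeability, so dependent data would need another argument.

**Smaller Remainders.** Proposition 6 concerns priors that give positive mass to the smaller model. If consistency is not required, a remainder of order $1/n$ in (5) may be possible.

## A Risk Proofs

Write $x_\pm=\max\{\pm x,0\}$. Condition 1 implies that, for $p,p'\in\mathcal M^*$,

$$
\int p\,(p'/p)^s\le1+Kh^2(p,p')\quad(|s|\le2),\qquad D(p\|p')\le Kh^2(p,p'). \tag{6}
$$

Indeed, the integrals for $s=\pm2$ are each at least one, by Jensen's inequality, and their sum is at most $2+Kh^2$. Convexity in $s$ gives the other values. The case $s=-1$ and Jensen's inequality give the bound on $D$.

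Constants $C$ depend only on $K$ and on the finitely many rules under consideration. In particular, they do not depend on the tuning sequences. Constants $C'$ may also depend on $\varphi$ and on the parameters $\theta$ and $\epsilon$ below.

### A.1 Proof of Lemma 1

Start with the empty list and treat $n=N,N-1,\dots,1$ in that order. As long as (2) fails at the current $n$ for some $p\in\mathcal C$, append that $p$. Later additions increase $S$, so they preserve the inequalities already obtained.

Let $\Phi_n=\int\sqrt{Q(x^n)S(x^n)}\,dx^n$. If the list has $t$ entries, Cauchy–Schwarz in the last coordinate gives

$$
\Phi_n\le\Phi_{n-1}\le\dots\le\Phi_0\le\sqrt t.
$$

So lowering $n$ does not decrease the potential. Appending a violating $p$ increases it by

$$
\int\sqrt Q\,\big(\sqrt{S+p}-\sqrt S\big)\ge\tfrac12E_p\sqrt{Q/(S+p)}>J^{-1/2}.
$$

After $t\ge1$ additions, therefore, $tJ^{-1/2}<\sqrt t$. Hence $t<J$, and the procedure terminates. $\square$

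### A.2 Switching Lemma

Fix $p^*$ and $n$. For an atom $\alpha$ define

$$
u=u_\alpha=\log\frac{p_\alpha(X^n)}{p^*(X^n)},\qquad Z=\sum_\alpha e^{u_\alpha-y_\alpha},\qquad f=(-\log Z)_+,
$$

and put $\Delta=\varphi((f+u)_+)-\varphi(f)$. Since $\varphi$ is increasing and subadditive,

$$
\Delta\ge-\varphi(u_-)\ge-u_-/4. \tag{7}
$$

The posterior $\Pi_n$ gives $\alpha$ mass $e^{u_\alpha-y_\alpha}/Z$, and $\langle\cdot\rangle_n$ denotes posterior expectation. The symbols $\mathbb P_n$ and $\mathbb E_n$ refer to drawing $X^n$ from $p^*$ and then $\alpha$ from $\Pi_n$. By (4), the seed atom and (6),

$$
EZ\le1,\qquad Ee^f\le e^{Cn}. \tag{8}
$$

Call $(p^*,i,k)$ *eligible* if $k=b_i$ and $p^*\in\mathcal M^*$, or if $k<b_i$ and $p^*\in\mathcal M_k$. For an estimator $q$ on the list, abbreviate $R=R(p^*,q,n)$ and put

$$
\Gamma=A_k\log(i+1)+\log\big(1+\min\{R,n\}\big).
$$

**Lemma 8 (Switching Lemma).** *Let $(p^*,i,k)$ be eligible, let $1\le n\le2^i$, and let $\sigma$ be a rule with estimator $q$. Put $T=\log\big(p_\alpha^{\sigma,i}(X^n)/p_\alpha(X^n)\big)$. There is a variable $\zeta=\zeta(X^n)\ge0$ such that almost surely*

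$$
\big\langle\exp(T+a_\alpha+\Delta)\big\rangle_n\le e^{\zeta}, \tag{9}
$$

*and $P(\zeta>C(\Gamma+t))\le e^{-t}$ for all $t\ge0$. Moreover, $Ef\le C(R+\Gamma)$.*

*Proof.* **Step 1: approximation.** We claim that some $p'\in\mathcal C_{i,k}$ has $h(p^*,p')\le2^{-i}$.

For $p\in\mathcal M$, let $k'\le k(p)$ be the least index with $h(p,\mathcal M_{k'})<2^{-i-k'}$. Choose $p'\in\mathcal M_{k'}$ within that distance of $p$. For $k''<k'$,

$$
h(p',\mathcal M_{k''})\ge2^{-i-k''}-2^{-i-k'}\ge2^{-i-k''-1},
$$

so $p'\in\mathcal C_i\cap\mathcal M_{k(p)}$. If $k<b_i$, apply this to $p=p^*$. If $k=b_i$, apply it to some $p\in\mathcal M$ within $2^{-i-1}$ of $p^*$. This proves the claim.

**Step 2: simultaneous covering.** All likelihoods are now evaluated at $X^n$. Write $Q_g=Q_g^{\sigma,i}$, let $S_{g,l}$ be the sum of the list created for $(g,\sigma,i,k,l)$, and put

$$
\Xi_{g,l}=\frac{e^lQ_g}{S_{g,l}+p^*}.
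$$

Define $\Xi'_{g,l}$ in the same way with $p'$ in place of $p^*$, and let $v=p^*(X^n)/p'(X^n)$. Then $\Xi_{g,l}\le\Xi'_{g,l}\max\{1,1/v\}$. By Cauchy–Schwarz, (2) and (6),

$$
E\,\Xi_{g,l}^{1/4}\le\big(E_{p'}(1+v^2)\big)^{1/2}\Big(E_{p'}\sqrt{\Xi'_{g,l}}\Big)^{1/2}\le\sqrt{2(1+e^K)}.
$$

Consequently $E\,\Xi^{1/4}\le C$, where

$$
\Xi=\max\Big\{1,\ Z,\ \sup_{g,l}\frac{\Xi_{g,l}}{(g+1)^8(l+1)^8}\Big\}.
$$

**Step 3: choosing the level from the data.** Put $\chi(y)=y-\varphi(y)$, which has slope in $[3/4,1]$. Let

$$
\kappa=1+k+\sigma+(A_k+2)\log(i+1)\le C\Gamma.
$$

The atoms in list $(g,l)$ share a value $y$, determined by $\chi(y)=g+l+2\log(l+2)+\kappa$. Also $S_{g,l}/p^*\le e^yZ$, and

$$
e^{-g}Q_g/p^*=\Xi_{g,l}\,e^{-g-l}\,(1+S_{g,l}/p^*). \tag{10}
$$

Let $s=\lceil\chi(f)\rceil\le f+1$. Note that $Ze^f\ge1$ and $e^{-s}\le e^{\varphi(f)-f}$.

For $g\le s$, take $l=s-g$. Then $y\le f+2+2\kappa+4\log(f+3)$, so (10) is at most

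$$
Ce^{2\kappa}\,\Xi\,(f+3)^{20}\,Ze^{\varphi(f)}.
$$

For $g>s$, take $l=0$. This list is empty, so (10) is at most $\Xi(g+1)^8e^{-g}$. These terms sum to at most $C\,\Xi\,(f+3)^8Ze^{\varphi(f)}$. Adding the two ranges,

$$
\sum_{g\ge0}e^{-g}Q_g/p^*\le Ce^{2\kappa}\,\Xi\,(f+3)^{21}\,Ze^{\varphi(f)}. \tag{11}
$$

By (3), the terms with $g\ge1$ sum to $Z\langle\exp(T+a_\alpha+\varphi(y_\alpha))\rangle_n$.

Every atom satisfies $e^{u_\alpha-y_\alpha}\le Z$. Hence $y_\alpha+\log\Xi\ge(f+u_\alpha)_+$, and therefore

$$
\varphi(y_\alpha)\ge\varphi((f+u_\alpha)_+)-\log\Xi.
$$

Thus (11) gives (9), with

$$
\zeta=C+2\kappa+2\log\Xi+21\log(f+3).
$$

**Step 4: the size of $f$.** If $f>0$, then $Z=e^{-f}$, and the term $g=0$ in (11) gives $\frac34f\le\log(p^*/q)+\zeta$. Absorbing the term $21\log(f+3)$, we get

$$
f\le C\big((\log(p^*/q))_++\kappa+\log\Xi\big).
$$

Since $E(\log(p^*/q))_+\le R+1$, this and (8) yield $Ef\le C(\min\{R,n\}+\kappa)$. Markov's inequality for $f+3$ and for $\Xi^{1/4}$ now gives the tail bound on $\zeta$. $\square$

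### A.3 Bounds on the Posterior

Let $v_t=\log(p_\alpha(X_t)/p^*(X_t))$, so that $u=\sum_{t\le n}v_t$. Each $v_t$ is $\mathbb P_n$-integrable. Indeed,

$$
\langle|v_t|\rangle_n\le f+\log\sum_\alpha e^{u+|v_t|-y_\alpha},
$$

and the sum has expectation at most $2+2K$.

By Jensen's inequality, (7) and (9),

$$
\mathbb E_nT\le C\Gamma+\varphi(\mathbb E_nu_-). \tag{12}
$$

The posterior is a symmetric function of the data. Hence, under $\mathbb P_n$, the outcomes are exchangeable given $\alpha$.

**Lemma 9.** *Let $(p^*,i,k)$ be eligible, let $1\le n\le2^i$, and let $q$ be on the list.*

*(a) $(\mathbb E_nu_+^2)^{1/2}\le Cb_i\Gamma$.*

*(b) Let $d\in(0,1)$ be rational and $\theta>0$. Suppose that $j=\lfloor d2^i\rfloor\le(1-\theta)n$, and put $\rho=r(p^*,q,j+1)$. Then*

$$
\mathbb E_nu_-+n\,\mathbb E_nh^2(p^*,p_\alpha)\le4n\rho+2\,\mathbb E_nu_++C'\Gamma.
$$

*Proof.* (a) The slope of $\varphi$ is at least $1/b_i$ on $[0,4^i]$, so

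$$
u_+\le b_i\Delta_++(f+u-4^i)_+.
$$

For a null rule, (9) gives $\mathbb P_n(\Delta>\zeta+t)\le e^{-t}$. Hence $\Delta_+$ has $L^2$ norm at most $C\Gamma$.

Next, $\langle e^{f+u}\rangle_n\le e^{2f}\sum_\alpha e^{2u_\alpha-y_\alpha}$. The sum has expectation at most $e^{Cn}$, by (6), and so does $e^f$, by (8). Three applications of Markov's inequality give

$$
\mathbb P_n\big(f+u>C(n+t)\big)\le e^{-t}.
$$

Since $4^i\ge n^2$, the $L^2$ norm of $(f+u-4^i)_+$ is at most $C$.

(b) Assume $\rho<\infty$. For the geometric rule,

$$
T=\frac12\sum_{t=j+1}^n\Big(\log\frac{\tilde q(X_t)}{p^*(X_t)}-v_t+h^2(p_\alpha,\tilde q)\Big).
$$

Exchangeability gives $\mathbb E_nv_t=\mathbb E_nu/n$, so

$$
\mathbb E_nT=\frac{n-j}{2n}\Big(-n\rho-\mathbb E_nu+n\,\mathbb E_nh^2(p_\alpha,\tilde q)\Big).
$$

Combining this with (12),

$$
\mathbb E_nu_-+n\,\mathbb E_nh^2(p_\alpha,\tilde q)\le n\rho+\mathbb E_nu_++\frac2\theta\big(C\Gamma+\varphi(\mathbb E_nu_-)\big).
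$$

Since $\varphi(x)=o(x)$, we have $2\varphi(x)/\theta\le x/2+C'$. Rearranging,

$$
\mathbb E_nu_-+2n\,\mathbb E_nh^2(p_\alpha,\tilde q)\le2n\rho+2\,\mathbb E_nu_++C'\Gamma.
$$

Finally use $h^2(p^*,p_\alpha)\le2h^2(p_\alpha,\tilde q)+2h^2(p^*,\tilde q)$ and $Eh^2(p^*,\tilde q)\le\rho$. $\square$

### A.4 Proof of Theorem 2

We need one deterministic inequality.

**Lemma 10.** *Let $\langle\cdot\rangle$ average over $p$ with respect to a discrete probability distribution on $\mathcal M^*$, and let $m=\langle p\rangle$. Let $p^*\in\mathcal M^*$, and let $\tilde q$ be any density with $D(p^*\|\tilde q)<\infty$. For $B\ge4$ and $\lambda=B^{-3}$,*

$$
\frac1\lambda\int\frac{p^*}{m}\Big\langle p\log\Big(1-\lambda+\lambda\frac{\tilde q}{p}\Big)\Big\rangle\ge D(p^*\|m)-\Big(1+\frac{12}B\Big)D(p^*\|\tilde q)-\frac{16K}{B}\langle h^2(p^*,p)\rangle.
$$

*Proof.* In this proof $E$ integrates one outcome against $p^*$. Put $U=p/p^*$, $M=m/p^*$, $Y=\tilde q/p^*$ and $Y'=\min\{Y,B\}$.

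Replace $Y$ by $Y'$ and use $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. This shows that the left side is at least

$$
E\Big(\frac{Y'}M-1\Big)-\lambda E\Big\langle\frac{(Y'-U)^2}{MU}\Big\rangle. \tag{13}
$$

We have $(\log(Y/B))_+\le4(\sqrt Y-1)^2/B$ and $E(\sqrt Y-1)^2\le D(p^*\|\tilde q)$. So the first term of (13) is at least

$$
E\log(Y'/M)\ge D(p^*\|m)-(1+4/B)\,D(p^*\|\tilde q).
$$

For the second term, let $\psi(x)=(x-1/x)^2$. We claim that

$$
\frac{(Y'-U)^2}{MU}\le8B^2\big((\sqrt Y-1)^2+\psi(U)+\psi(M)\big).
$$

If $U,M\ge1/2$, the left side is at most $8(Y'-1)^2+8(U-1)^2$. The claim then follows from $|Y'-1|\le B|\sqrt Y-1|$ and $(U-1)^2\le\psi(U)$.

Otherwise $\psi(U)+\psi(M)\ge9/4$, and the left side is at most

$$
\frac{B^2+U^2}{MU}\le B^2\big(M^{-2}+U^{-2}+U^2\big)\le3B^2\big(\psi(U)+\psi(M)\big).
$$

This proves the claim. By convexity of $\psi$ and Condition 1,

$$
E\psi(M)\le E\langle\psi(U)\rangle\le K\langle h^2(p^*,p)\rangle.
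$$

Hence the term subtracted in (13) is at most $(8/B)\big(D(p^*\|\tilde q)+2K\langle h^2(p^*,p)\rangle\big)$. $\square$

*Proof of Theorem 2.* Let $b_i$ grow so slowly that

$$
b_iA_{b_i}\Big/\min_{2^{i-1}<n\le2^i}\omega_n\to0.
$$

Fix $q$ and $\epsilon$. Let $n\ge4/\epsilon$, take $i$ with $2^{i-1}<n\le2^i$, and use $k=b_i$.

Among the finitely many multiples $d\in(0,1)$ of $1/\lceil8/\epsilon\rceil$, there is one for which $j=\lfloor d2^i\rfloor$ satisfies

$$
(1-\epsilon)n\le j\le(1-\epsilon/2)n.
$$

Then $\rho=r(p^*,q,j+1)\le r_\epsilon(p^*,q,n)$, and we may assume $\rho<\infty$. Apply Lemma 9 at sample sizes $n$ and $n-1$, with $\theta=\epsilon/4$. It gives

$$
\mathbb E_nu_-\le4n\rho+C'b_i\Gamma,\qquad\mathbb E_{n-1}h^2(p^*,p_\alpha)\le4\rho+C'b_i\Gamma/n. \tag{14}
$$

Now take the arithmetic rule with parameters $q,d,B$, and put $\lambda=B^{-3}$. By exchangeability, the $n-j$ summands of $T$ have the same $\mathbb P_n$-expectation.

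Let $m=p_\Pi(\cdot\mid X^{n-1})$. By Bayes' rule, $\Pi_n$ has density $p_\alpha(X_n)/m(X_n)$ relative to $\Pi_{n-1}$. Integrating out $X_n$ gives the leave-one-out identity

$$
\mathbb E_nT=(n-j)\,E\int\frac{p^*}{m}\Big\langle p_\alpha\log\Big(1-\lambda+\lambda\frac{\tilde q}{p_\alpha}\Big)\Big\rangle_{n-1}.
$$

Lemma 10 and (12) therefore imply

$$
r(p^*,p_\Pi,n)\le\Big(1+\frac{12}B\Big)\rho+\frac{16K}B\,\mathbb E_{n-1}h^2(p^*,p_\alpha)+\frac{2B^3}{\epsilon n}\big(C\Gamma+\varphi(\mathbb E_nu_-)\big).
$$

Choose $B$ with $(12+64K)/B\le\epsilon/2$. Use (14) and the bound $\varphi(x)\le\epsilon^2x/(16B^3)+C'$. This yields

$$
r(p^*,p_\Pi,n)\le(1+\epsilon)\rho+C'b_i\Gamma/n. \tag{15}
$$

Only finitely many rules were used, so $C'$ does not depend on $n$ or $p^*$. For large $n$,

$$
\Gamma\le CA_{b_i}\log\big(\log n+\min\{R,n\}\big).
$$

The choice of $b_i$ now gives (5). $\square$

### A.5 Corollaries 3 and 4

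*Proof of Corollary 3.* Apply Theorem 2 with $w_n=\sqrt{\omega_n}$ in place of $\omega_n$. Let $H=\max_{j\le n}j\,r(p^*,q,j)$. Then $n\,r_\epsilon(p^*,q,n)\le H/(1-\epsilon)$ and $R\le H(1+\log n)$. For $w_n\ge\epsilon$,

$$
\begin{aligned}
w_n\log(\log n+R)&\le w_n\log(1+H)+w_n\log(1+\log n)\\
&\le\epsilon H+w_n\log(w_n/\epsilon)+w_n\log(1+\log n).
\end{aligned}
$$

The last two terms are $o(\omega_n\log\log n)$, and $\epsilon$ is arbitrary. $\square$

*Proof of Corollary 4.* For each integer $s\ge2$, define an estimator $q_s$ as follows. To predict outcome $n$, freeze all $p_k$ after $j=\lfloor(1-1/s)n\rfloor$ outcomes. Run Bayesian prediction with prior $\pi$ over the frozen densities on outcomes $j+1,\dots,n$. Output the average of these $n-j$ predictive densities.

The mixture dominates its $k$-th component by the factor $\pi(k)$. The chain rule and convexity of $D$ therefore give

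$$
r(p^*,q_s,n)\le r(p^*,p_k,j+1)+\frac sn\log\frac1{\pi(k)}\qquad\text{for every }k.
$$

Apply Theorem 2 to the list $(q_s)$, with $\omega_n/2$ and $\epsilon/2$, and take $s\ge2/\epsilon$. $\square$

## B Consistency Proofs

### B.1 Proof of Theorem 5

**Choice of the tuning sequences.** For each $k$, fix a countable dense subset of $\mathcal M_k$. Let $\hat p_k$ output its first member whose likelihood is within a factor $e$ of the supremum over the subset. If the supremum is infinite, output the first member. Add all the $\hat p_k$ to the list of estimators.

Fix $k$ and $p^*\in\mathcal M_k$. Constants $C$ may now also depend on $c_k$, but still not on the tuning sequences.

The supremum above is almost surely finite, by Condition 2. It is almost surely at least $p^*(X^n)$, because Hellinger convergence implies almost everywhere convergence along a subsequence. Hence

$$
c_k\,n\,h^2\big(p^*,\hat p_k(\cdot\mid X^n)\big)\le V_n+1. \tag{16}
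$$

By (6), it follows that $r(p^*,\hat p_k,n)\le C/n$ and $R(p^*,\hat p_k,n)\le C\log(n+1)$.

Let $2^{i-1}<n\le2^i$, with $i\ge2$ so large that $k<b_i$. Then $(p^*,i,k)$ is eligible, and $\Gamma\le CA_k\log i$ for the estimator $\hat p_k$. We use three rules based on $\hat p_k$: a null rule, and the geometric rules with $d=1/4$ and $d=1/2$.

For $n=2^i$, put $\tilde q=\hat p_k(\cdot\mid X^{n/2})$ and

$$
W=\frac12\sum_{t=n/2+1}^n\log\frac{p^*(X_t)}{\tilde q(X_t)}+\frac n4h^2(p^*,\tilde q).
$$

Given $X^{n/2}$, the product of the ratios $p^*(X_t)/\tilde q(X_t)$ has mean at most $\exp(Knh^2(p^*,\tilde q)/2)$. Together with (16) and Condition 2, this gives $P(W>C(1+t))\le e^{-t}$.

From now on, $V_n$ refers to the countable set of densities in $\mathcal M_k$ that are carried by atoms. We can choose $G=G_k=CA_k\ge A_k$ with the following property: each of $W$, $V_n$ and the variables $\zeta$ for our three rules exceeds $\frac12G\log i$ with probability at most $i^{-2}$.

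The number $G_k$ depends on the tuning sequences only through $A_k$. We may therefore define recursively

$$
A_1=1,\qquad A_{k+1}=(16K+1)G_k+6, \tag{17}
$$

and then choose $(b_i)$ as in Theorem 2.

Below, $O(\cdot)$ and "large" may depend on $k$ and on the prior. In Steps 1–3 they are uniform over $p^*\in\mathcal M_k$.

**Step 1: distant atoms.** Let $\mathcal F$ be the set of atoms with $h(p^*,p_\alpha)\ge n^{-1/4}$, and let $Z_{\mathcal F}$ be their contribution to $Z$. Each of them has $Ee^{u/2}\le e^{-\sqrt n/2}$.

By (4), at most $e^{n^{1/4}}$ atoms have $y_\alpha\le n^{1/4}$. By (3) and (4), the weights $e^{-y_\alpha}$ of the others sum to at most $e^{-\varphi(n^{1/4})}$. Hence, for large $n$,

$$
E\sqrt{Z_{\mathcal F}}\le e^{n^{1/4}-\sqrt n/2}+e^{-n^{1/4}/(2b_i)}\le e^{-n^{1/5}}.
$$

Also $\Pi_n(\mathcal F)\le e^fZ_{\mathcal F}$, and $Ef=O(\log n)$ by Lemma 8. Apply Markov's inequality to the events $f>n^{1/6}$ and $Z_{\mathcal F}>e^{-2n^{1/6}}$. For large $n$ we obtain

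$$
P\big(\Pi_n(\mathcal F)>e^{-n^{1/6}}\big)\le n^{-1/7}. \tag{18}
$$

**Step 2: nearby atoms outside the model.** Let $\mathcal O$ be the set of atoms not in $\mathcal F$ with $p_\alpha\notin\mathcal M_k$. Such an atom is not the seed, so it was taken from some $\mathcal C_{i',k'}$. By the definition of $\mathcal C_{i'}$,

$$
2^{-i'-k-1}\le h(p_\alpha,\mathcal M_k)<n^{-1/4}.
$$

For large $i$, this forces $i'\ge i/5$, and hence $b_{i'}>k$. Then $k'>k$, since otherwise $p_\alpha\in\mathcal M_k$. Thus

$$
a_\alpha\ge A_{k+1}\log(i/5)\qquad(\alpha\in\mathcal O). \tag{19}
$$

Since $\Delta\ge0$ when $u\ge0$, inequality (9) for the null rule gives

$$
\Pi_n(\alpha\in\mathcal O,\ u\ge0)\le e^\zeta(i/5)^{-A_{k+1}}. \tag{20}
$$

**Step 3: proof of (b).** By (17), (18) and (20),

$$
\mathbb P_n(p_\alpha\notin\mathcal M_k,\ u\ge0)=O(i^{-2}).
$$

Atoms in $\mathcal M_k$ have $u_+\le V_n$. By Cauchy–Schwarz and Lemma 9(a),

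$$
\mathbb E_nu_+\le EV_n+O(b_i\Gamma/i)=O(1).
$$

Lemma 9(b), with $d=1/4$ and $\theta=1/2$, now gives

$$
n\,\mathbb E_nh^2(p^*,p_\alpha)=O(\log i)=O(\log\log n). \tag{21}
$$

By convexity and (6), $r(p^*,p_\Pi,n+1)\le K\,\mathbb E_nh^2(p^*,p_\alpha)$. This proves (b).

**Step 4: dyadic sample sizes.** Let $n=2^i$ and use the geometric rule with $d=1/2$. Since $h^2(p_\alpha,\tilde q)\ge\frac12h^2(p^*,p_\alpha)-h^2(p^*,\tilde q)$,

$$
T\ge-\frac12\sum_{t=n/2+1}^nv_t+\frac n8h^2(p^*,p_\alpha)-W.
$$

Apply (9) both to the sample and to the sample with its two halves exchanged, marking the second by primes. The exchange leaves $\Pi_n$, $u$ and $\Delta$ unchanged. Cauchy–Schwarz and (7) give

$$
\Big\langle\exp\Big(a_\alpha+\frac n8h^2(p^*,p_\alpha)-\frac{u_+}4\Big)\Big\rangle_n\le e^{(\zeta+\zeta'+W+W')/2}. \tag{22}
$$

By Borel–Cantelli, the following hold almost surely for all large $i$:

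- the right side of (22) is at most $i^G$;
- the factor $e^\zeta$ in (20) is at most $i^G$;
- $V_n\le G\log i$;
- $\Pi_n(\mathcal F)\le e^{-n^{1/6}}$.

Bound the atoms of $\mathcal O$ with $u\ge0$ by (20), and those with $u<0$ by (19) and (22). For $\mathcal W=\mathcal F\cup\mathcal O$ we get

$$
\Pi_n(\mathcal W)=O(i^{G-A_{k+1}}). \tag{23}
$$

Let $\mathcal B=\{\alpha:nh^2(p^*,p_\alpha)\le16G\log i\}$. By (22), the atoms in $\mathcal M_k$ that lie outside $\mathcal B$ have posterior mass at most $i^{-3G/4}$. All atoms outside $\mathcal M_k$ belong to $\mathcal W$. Hence $\Pi_n(\mathcal B)\ge1/2$ for all large $i$, almost surely.

**Step 5: all sample sizes.** Keep $n=2^i$ and the sets $\mathcal W$ and $\mathcal B$. For $n\le n'\le2n$, put

$$
\ell_{n'}=\prod_{t=n+1}^{n'}\frac{p_\alpha(X_t)}{p^*(X_t)}.
$$

Given $X^n$, the process $\langle1_{\mathcal W}\,\ell_{n'}\rangle_n$ is a nonnegative martingale with mean $\Pi_n(\mathcal W)$. The process $\langle1_{\mathcal B}/\ell_{n'}\rangle_n$ is a nonnegative submartingale, and its final mean is at most $i^{16KG}$ by (6).

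By Doob's maximal inequality and Borel–Cantelli, almost surely for all large $i$ and all $n'\in[n,2n]$,

$$
\langle1_{\mathcal W}\,\ell_{n'}\rangle_n\le i^2\,\Pi_n(\mathcal W),\qquad\langle1_{\mathcal B}/\ell_{n'}\rangle_n\le i^{2+16KG}.
$$

Cauchy–Schwarz gives $\langle\ell_{n'}\rangle_n\langle1_{\mathcal B}/\ell_{n'}\rangle_n\ge\Pi_n(\mathcal B)^2\ge1/4$. By (17) and (23),

$$
\Pi_{n'}(\mathcal W)=\frac{\langle1_{\mathcal W}\,\ell_{n'}\rangle_n}{\langle\ell_{n'}\rangle_n}\le4i^{4+16KG}\,\Pi_n(\mathcal W)=O(i^{-2}).
$$

Finally take $k=k(p^*)$. If $k>1$, then $\mathcal M_{k-1}$ is closed and does not contain $p^*$, so its atoms lie in $\mathcal F$ for large $n$. Thus $\mathcal W$ eventually contains every atom with $k(p_\alpha)\ne k(p^*)$. This proves (a). $\square$

### B.2 Propositions 6 and 7

*Proof of Proposition 6.* Put $S_n=\sum_{t\le n}X_t$, $s_n=\sqrt{n\log\log n}$ and

$$
\Lambda_n(s)=\frac1{\Pi(\mathcal M_1)}\int_{\mu>0}e^{\mu s-n\mu^2/2}\,\Pi(d\mu).
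$$

Under $\mu=0$ we have $\Lambda_n(S_n)\to0$ almost surely, since it is the likelihood ratio of a finite measure that is singular to the truth. By the law of the iterated logarithm, $S_n\ge s_n$ infinitely often. As $\Lambda_n$ is nondecreasing, $\Lambda_n(s_n)\le1$ for infinitely many $n$.

Fix a large such $n$, and let the true mean be $\mu_n=s_n/(4n)$. With probability at least $1/2$ we have $S_n\le s_n/2$. On that event, convexity of $\Lambda_n$ shows that the posterior mean $\bar\mu$ satisfies

$$
\bar\mu\le\Lambda_n'(S_n)\le2/s_n\le\mu_n/2.
$$

By Hoeffding's lemma, the predictive density $m$ satisfies $\log\int e^{tx}m(x)\,dx\le t\bar\mu+t^2$. The variational formula for KL divergence, with $t=\mu_n/4$, gives

$$
D\big(\mathcal N(\mu_n,1)\,\|\,m\big)\ge t(\mu_n-\bar\mu)-t^2\ge\mu_n^2/16.
$$

So the risk on outcome $n+1$ is at least $\mu_n^2/32=(\log\log n)/(512n)$. $\square$

*Proof of Proposition 7.* The first claim follows from Theorem 5(a).

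For the risk, let $\eta\le1/\log(n+8)<1/2$ be the posterior mass outside $\mathcal M_{\delta(X^n)}$. The two predictions coincide if $\eta=0$, so assume $\eta>0$. Write the predictive density as $m=(1-\eta)m_1+\eta m_2$, where $m_1$ is the prediction of $p_\delta$.

Let $M,M_1,M_2$ be the ratios of these densities to $p^*$. Let $H=\langle h^2(p^*,p_\alpha)\rangle_n$, and use $E$ and $\psi$ as in Lemma 10. Convexity and Condition 1 give

$$
E\psi(M_1)\le2KH,\qquad E\psi(M_2)\le KH/\eta.
$$

The function $\psi(x)$ dominates both $(x-1)^2$ and $(1/x-1)^2$, and $E(M-M_1)=0$. By Cauchy–Schwarz,

$$
D(p^*\|m_1)-D(p^*\|m)\le E\Big(\frac M{M_1}-1\Big)=\eta\,E\Big[(M_2-M_1)\Big(\frac1{M_1}-1\Big)\Big]\le3K\sqrt\eta\,H.
$$

Thus selection adds at most $o(1)\cdot\mathbb E_nh^2(p^*,p_\alpha)$ to the risk on outcome $n+1$, uniformly in $p^*$. Combining this with (14) and (15), applied with $\epsilon/2$, gives (5). Combining it with (21) gives Theorem 5(b). $\square$
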